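# The Additive Cost of Half Shares in a Sequence of Collective Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents repeatedly choose among $m$ candidates, and that each agent values the candidates by their Borda scores. Kahana and Hazon showed that online leximin gives every agent a $1/n$ fraction of her ideal utility, up to an additive loss of $1$. We ask how far this guarantee can be raised. The largest conceivable fraction is $1/2$, and offline it costs an additive loss of $O(m\sqrt n)$. We determine the online cost, against an adaptive adversary and over all horizons, up to a factor of $m^2\,2^{O(n)}$. For every fixed $n\ge4$, the optimal additive loss is $\Omega(m^{n-2})$ and $O(m^n)$. It is $(\Theta(m))^n$ whenever $n\ge\max\{4,\log_2 m\}$. The lower bounds hold even if the mechanism knows the number of rounds and is judged only after the last one.

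## 1 Introduction

Consider a team that chooses a venue for each of its meetings. The available venues change, so before each meeting the members rank the current options. A member gains $m-1$ points if her favorite is chosen, $m-2$ points for her second choice, and so on. What can the team promise each member, without knowing the future rankings?

Kahana and Hazon [1] proved that the online leximin mechanism gives every agent at least $\lfloor T(m-1)/n\rfloor$ points after $T$ rounds. This is proportionality ($Prop$) up to an additive loss of $1$, and they showed that no smaller constant works for all $n$ and $m$. However, the benchmark is modest. A uniformly random choice gives every agent $T(m-1)/2$ points in expectation, regardless of $n$. We call this quantity the *half share*. No higher rate can be promised, since two agents with opposite rankings receive $m-1$ points per round in total.

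With two agents the benchmarks coincide, and online leximin misses the half share by at most $1/2$. It is thus natural to ask whether, with more agents, the half share can still be guaranteed up to a small loss that does not grow with $T$.

In this paper, we show that the loss can be made independent of $T$, but that it must be exponential in $n$. Let $\beta(n,m)$ denote the optimal loss. Our contributions are as follows.

1. We construct Borda profiles that force $\beta(n,m)=\Omega(m^{n-2})$ for every fixed $n\ge4$. This is our main result. A simpler construction gives an exponential lower bound for every $m\ge2$.
2. We give a mechanism whose loss is $O(m^n)$ for fixed $n$. It saves a factor of $m$ over the classical strategy for balancing games.

Table 1 summarizes the results.

| Setting | Benchmark | Additive loss | Source |
|---|---|---|---|
| Online | $Prop$ | at most $1$ | [1] |
| Offline | half share | $O(m\sqrt n)$ | follows from [5] |
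| Online, $n=2$ | half share | at most $1/2$ | [1] |
| Online | half share | at most $3(n+1)(3m)^n$ | Theorem 2 |
| Online, $n\ge4$ | half share | at least $\frac18(2m-1)^{\lfloor n/2\rfloor-2}$ | Theorem 5 |
| Online, $n\ge5$, $m\ge108$ | half share | at least $\frac1{25}\left(\frac14\lfloor m/108\rfloor\right)^{n-2}$ | Theorem 7 |

*Table 1: Guarantees with Borda valuations that hold for every number of rounds.*

## 2 Related Works

Public decision-making was introduced by Conitzer, Freeman and Shah [7], and Freeman, Zahedi and Conitzer [8] studied its online version. We use the model with Borda valuations of [1]. Gafni and Golan [9] study individual guarantees beyond proportionality for binary decisions. Hazon, Schmerler and Teh [10] study ranked ballots over time, with fairness axioms for groups.

Technically, the closest works concern the balancing games of Spencer [2], in which Pusher offers a vector and Chooser picks its sign. The standard greedy strategy for these games, applied to our model, gives the half share up to $O(m\sqrt{nT})$.

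For a finite set of pairwise non-parallel vectors, Bárány [3] showed that the optimal bound over all horizons is governed by the zonotope that the vectors generate. Czerwiński et al. [6] bound the greedy strategy in that setting. Bárány and Lim [4] solve the one-sided game on $\{-1,1\}^n$. This is our problem with $m=2$ and a guarantee required in every round, and their result gives a loss of $(1+o(1))2^{n-3}$.

We borrow two ideas from [3, 4]. One is to keep the position inside a zonotope. The other is that every direction available to Pusher forces an edge in the convex hull of a safe set. Their lower bounds do not transfer to large $m$, because the adversary cannot offer just a vector and its negative. It must offer $m$ vectors that form a permutation in every coordinate, and the mechanism may take any of them. Our lower bound overcomes this constraint, and our upper bound exploits it. We know of no earlier lower bound for general $m$ that grows like $m^{\Omega(n)}$.

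## 3 Definitions

There are $n\ge2$ agents and a set $C$ of $m\ge2$ candidates. A *profile* gives each agent $i$ a bijection $v_i:C\to\{0,\dots,m-1\}$. In each round $t=1,\dots,T$ a profile $v^t$ is revealed, and a candidate $o^t$ is chosen. The utility of agent $i$ is $u_i=\sum_t v_i^t(o^t)$. An online mechanism chooses $o^t$ before it sees the later profiles.

The *centered vector* of a candidate $c$ is $s(c)\in\mathbb R^n$, where $s_i(c)=v_i(c)-\frac{m-1}2$. In every profile, the $m$ centered vectors are distinct and sum to zero. The *surplus* $z$ is the sum of the centered vectors chosen so far. At the end, $z_i=u_i-T(m-1)/2$.

**Definition 3.1.** An outcome has *loss at most $\beta$* if $z_i\ge-\beta$ for every agent $i$. Let $\beta(n,m)$ be the infimum of all $\beta$ such that, for every $T$, some deterministic online mechanism has loss at most $\beta$ on all instances with $T$ rounds.

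For a linear form $X$, we write $\|X\|$ for the sum of the absolute values of its coefficients. If the coefficients sum to zero, then $X(s(c))=X(v(c))$.

## 4 Offline Setting

Ambrus and Bozzai [5, Theorem 1.5] proved the following. If $S_1,\dots,S_T\subseteq[-1,1]^n$ and $0\in\sum_t\operatorname{conv}S_t$, then there are $s_t\in S_t$ with $\|\sum_t s_t\|_\infty=O(\sqrt n)$.

Apply this to the centered vectors, divided by $(m-1)/2$. Every instance then has an outcome with loss $O(m\sqrt n)$. Offline leximin maximizes the minimum utility, so it has the same guarantee. Hence the exponential loss below is entirely due to deciding online.

## 5 Mechanisms

Bárány's strategy [3] has a simple adaptation to our model. Maintain a set of marked vectors whose sum is the surplus. If some offered vector is unmarked, choose it and mark it. Otherwise, unmark all $m$ offered vectors, which does not change the sum, and then choose and mark one of them. There are $m^n$ possible vectors, so the loss is at most $m^{n+1}/2$.

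We now save a factor of $m$ for fixed $n$. Let $\Gamma$ be the set of vectors whose entries belong to $\{-\frac{3(m-1)}2,\,-\frac{3(m-1)}2+1,\dots,\frac{3(m-1)}2\}$. Let $\gamma=2(n+1)$, and define the Minkowski sum
$$Z=\frac{\gamma}{m}\sum_{y\in\Gamma}[-y,y].$$

**Definition 5.1.** The *zonotope mechanism* chooses, in each round, any candidate that keeps the surplus in $Z$.

The segments of $Z$ are short, so a single segment generally cannot absorb a step. Intuitively, the $m$ distinct candidates allow us to spread a step over many segments.

**Lemma 1.** *Let $S$ be the set of centered vectors of a profile, and let $z\in Z$. Then $z+s\in Z$ for some $s\in S$.*

*Proof.* The support function of $Z$ is $h(w)=\frac\gamma m\sum_{y\in\Gamma}|w\cdot y|$. Let $g(w)=h(w)-w\cdot z$. Then $g\ge0$, and $z+x\in Z$ if and only if $w\cdot x\le g(w)$ for all $w$. Since $g(w+w')\ge0$,
$$g(w)+g(w')\ \ge\ h(w)+h(w')-h(w+w')\ =\ \frac{2\gamma}m\sum_{y\in\Gamma:\ (w\cdot y)(w'\cdot y)<0}\min\{|w\cdot y|,|w'\cdot y|\}.\tag{1}$$

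*Case 1: $z-ns\in Z$ for every $s\in S$.* By Carathéodory's theorem, $0=\sum_{j=0}^n\mu_js_j$ is a convex combination of vectors $s_j\in S$. Assume that $\mu_0$ is the largest coefficient. Then $s_0=-\sum_{j\ge1}(\mu_j/\mu_0)s_j$. Thus $z+s_0$ is a convex combination of $z$ and the points $z-ns_j$, where the latter have weights $\mu_j/(n\mu_0)\le1/n$. Hence $z+s_0\in Z$.

*Case 2: otherwise.* There are $w$ and $\bar s\in S$ with $-n\,w\cdot\bar s>g(w)\ge0$. Let $s$ minimize $w\cdot s$ over $S$, and let $a=-w\cdot s$. Then $a>0$ and $g(w)<na$.

Assume by contradiction that $z+s\notin Z$. Then some $w'$ satisfies $w'\cdot s>g(w')\ge0$. Scale $w'$ so that $w'\cdot s=a$, which gives $g(w')<a$.

The numbers $w\cdot s'+a$, for $s'\in S$, are non-negative and have mean $a$. Therefore, at least $m/2$ vectors $s'$ satisfy $|w\cdot s'|\le a$. For each of them let $y=2s\pm s'\in\Gamma$, with the sign chosen so that $w'\cdot(\pm s')\ge0$. Then $w\cdot y\le-a$ and $w'\cdot y\ge2a$.

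Each $y$ arises from at most two vectors $s'$, so we obtain at least $m/4$ distinct vectors $y$. By (1), $g(w)+g(w')\ge\gamma a/2=(n+1)a$, a contradiction. ∎

**Theorem 2.** *The zonotope mechanism has loss at most $3(n+1)(3m)^n$ after every round.*

*Proof.* The surplus starts at $0\in Z$, and by Lemma 1 it stays in $Z$. Thus $|z_i|\le\frac\gamma m\cdot(3m-2)^n\cdot\frac{3(m-1)}2\le3(n+1)(3m)^n$. ∎

The mechanism does not use $T$. We do not claim that it runs in time polynomial in $n$.

## 6 Online Setting

We now prove the lower bounds. We first reduce the problem to a game in the plane, and then construct the profiles that the reduction needs.

### 6.1 Traps

Fix linear forms $X,Y$ on $\mathbb R^n$ with disjoint supports, each with coefficient sum zero. Assume that agent $1$ is in the support of $X$ and agent $3$ is in the support of $Y$.

**Definition 6.1.** Let $A,B$ be positive rationals. A profile is an *$(A,B)$-trap* if every candidate $c$ is of one of two kinds:

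- *active*: $(X,Y)(v(c))=\pm(A,-B)$;
- *neutral*: $(X,Y)(v(c))=(0,0)$ and $v_3(c)<v_1(c)$.

Intuitively, an active candidate forces the mechanism to take a step in the plane. A neutral candidate lets it wait, but it cannot wait forever, since each wait moves agents $1$ and $3$ further apart.

**Lemma 3.** *Let $d_j=(A_j,-B_j)$, $1\le j\le K$, where $A_j,B_j$ are positive rationals and the ratios $A_j/B_j$ are distinct and at least $\lambda>0$. Consider the game that starts at the origin, in which Pusher repeatedly names an index $j$ and Chooser adds $d_j$ or $-d_j$ to the position. Let $Q=\{p:p_1\ge-\xi,\ p_2\ge-\eta\}$, where $\xi,\eta\ge0$. If $\eta+\xi/\lambda<\sum_jB_j$, then there is a $\tau$ such that Pusher can force the position out of $Q$ within $\tau$ moves.*

*Proof.* Assume otherwise. Let $W$ be the set of integer combinations of the $d_j$ that lie in $Q$ and from which, for every $\tau$, Chooser can stay in $Q$ for $\tau$ moves. Then $0\in W$. For every $p\in W$ and every $j$, one of $p\pm d_j$ is in $W$, since one of the two signs works for infinitely many $\tau$.

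Order the ratios $\lambda_j=A_j/B_j$ increasingly, and let $f_j(p)=p_1+\lambda_jp_2$. On $W$, the function $f_j$ is bounded below and takes rational values with bounded denominators, so it attains a minimum. Since $f_j(d_j)=0$, there are two minimizers $p^j,q^j\in W$ with $q^j=p^j+d_j$. In particular, $p^j_2-q^j_2=B_j$.

Adding $f_j(q^j)\le f_j(p^{j+1})$ and $f_{j+1}(p^{j+1})\le f_{j+1}(q^j)$ gives $p^{j+1}_2\le q^j_2$. Therefore,
$$p^1_2-q^K_2\ \ge\ \sum_jB_j .$$
On the other hand, $f_1(p^1)\le f_1(0)=0$ and $p^1_1\ge-\xi$, so $p^1_2\le\xi/\lambda$. In addition, $q_2^K\ge-\eta$. Hence $\sum_jB_j\le\eta+\xi/\lambda$, a contradiction. ∎

**Lemma 4.** *Suppose that there are $(A_j,B_j)$-traps, $1\le j\le K$, whose ratios $A_j/B_j$ are distinct and at least $\lambda>0$. Let*
$$0\le\beta<\frac{\sum_jB_j}{\|Y\|+\|X\|/\lambda}.$$
*Then for every sufficiently large $T$, an adaptive adversary can force a loss greater than $\beta$ after round $T$, whatever candidates are chosen. In particular, $\beta(n,m)$ is at least the fraction above.*

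*Proof.* Before presenting any profile, the adversary reverses the ranking of each agent whose coefficient in $X$ or $Y$ is negative. This negates her coordinate in every centered vector.

Let $z$ be the true surplus, and let $\tilde z$ be the surplus computed from the unreversed profiles. Writing $X_i,Y_i$ for the coefficients, we have
$$X(\tilde z)=\sum_i|X_i|z_i,\qquad Y(\tilde z)=\sum_i|Y_i|z_i.\tag{2}$$
Apply Lemma 3 with $\xi=\beta\|X\|$ and $\eta=\beta\|Y\|$, and regard $(X,Y)(\tilde z)$ as the position.

When Pusher's strategy names $j$, the adversary presents the $j$-th trap repeatedly, until an active candidate is chosen. This choice is Chooser's move. Once the position leaves $Q$, the adversary uses a profile in which all the unreversed rankings are identical. Both forms vanish on all of its candidates, so the position no longer changes.

Assume by contradiction that $z_i\ge-\beta$ for all $i$ after round $T$. By (2), the final position is in $Q$, so the position never left $Q$. Hence at most $\tau$ active candidates were chosen, and $X(\tilde z)$ and $Y(\tilde z)$ are bounded independently of $T$. By (2) and $z_i\ge-\beta$, so are $z_1$ and $z_3$.

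However, all the other chosen candidates were neutral, so $\tilde z_3-\tilde z_1\le-(T-\tau)+\tau(m-1)$. This is a contradiction when $T$ is large. ∎

The adversary wins against every sequence of choices. Our lower bounds thus also apply to randomized mechanisms, provided that the adversary observes the chosen candidates.

### 6.2 Pairs of Agents

We begin with a simple family of traps, in which every two agents contribute one free parameter.

**Theorem 5.** *For all $n\ge4$ and $m\ge2$, $\ \beta(n,m)\ge\frac18(2m-1)^{\lfloor n/2\rfloor-2}$.*

*Proof.* Let $\ell=\lfloor n/2\rfloor-2$, and let
$$X=x_2-x_1+\sum_{i=1}^{\ell}\frac{x_{2i+4}-x_{2i+3}}{(2m-1)^i},\qquad Y=x_4-x_3 .$$
Then $\|X\|\le3$ and $\|Y\|=2$.

Name the candidates $c^+,c^-,c_0,\dots,c_{m-3}$. Agents $1,2,3,4$ assign the values $(0,1,m-1,m-2)$ to $c^+$, the values $(1,0,m-2,m-1)$ to $c^-$, and the values $(r+2,r+2,r,r)$ to $c_r$.

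Choose integers $\delta_1,\dots,\delta_\ell$ with $|\delta_i|\le m-1$. If $\delta_i=0$, agents $2i+3$ and $2i+4$ have the same ranking. Otherwise, their rankings differ only by exchanging $c^+$ and $c^-$, which are placed so that $v_{2i+4}(c^+)-v_{2i+3}(c^+)=\delta_i$. If $n$ is odd, the last agent has an arbitrary ranking.

This is an $(A,1)$-trap with $A=1+\sum_i\delta_i(2m-1)^{-i}>1/2$. The $(2m-1)^\ell$ choices give distinct values of $A$. Apply Lemma 4 with $\lambda=1/2$. ∎

### 6.3 A Ring of Agents

To approach $m^n$, almost every agent must contribute her own parameter. We achieve this by arranging the agents in a ring. Intuitively, the most significant digit of each agent's value is also the least significant digit of her predecessor's value. These digits cancel in a suitable linear form, while shifts inserted between consecutive agents survive.

**Lemma 6.** *Let $J,M\ge1$ and $m\ge18M+4$. Let $R=3M+1$ and $V=1+R+\dots+R^{J-1}$. There are a linear form $L$ on $\mathbb R^J$, with coefficient sum zero and $\|L\|\le1$, and a set $\Theta\subseteq[1,2)\cap\frac1V\mathbb Z$ of size $M^{J-1}$, with the following property. For every $\theta\in\Theta$ there is a profile for $J$ agents in which each candidate $c$ has a label $(k,e)\in\{-1,0,1\}\times\{-2,\dots,2\}$ such that:*

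*(a) $L(v(c))=e+k\theta$;*

*(b) the candidates whose label is not $(0,0)$ form at most $9M$ couples with opposite labels, and exactly $2M$ of the couples have $k\ne0$.*

*Proof.* If $J=1$, take $L=0$ and $\Theta=\{1\}$. Give $2M$ couples the labels $\pm(1,-1)$, and give the other candidates the label $(0,0)$.

Now let $J\ge2$, and read indices modulo $J$. Define
$$L(x)=\frac1{R^J-1}\sum_{j=1}^JR^{J-j}(x_j-x_{j-1}).$$
Since $R^J-1=3MV$, we have $\|L\|\le2/(3M)\le1$.

There are $M^{J-1}$ tuples $\Delta_1,\dots,\Delta_J\in\{M,\dots,2M-1\}$ whose sum is divisible by $M$. For each of them let
$$\theta=\frac3{R^J-1}\sum_{j=1}^JR^{J-j}\Delta_j=\frac1{MV}\sum_{j=1}^JR^{J-j}\Delta_j .$$
Then $\theta\in[1,2)$, and $V\theta$ is an integer because $R\equiv1\pmod M$. Different tuples give different values, since the $\Delta_j$ are digits in base $R$. These values form $\Theta$. Fix one tuple.

*Walks.* Write a number $y\in\{0,\dots,3M-1\}$ as $y=Mp+t$, with *level* $p\in\{0,1,2\}$ and *phase* $t\in\{0,\dots,M-1\}$.

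A *walk of type $k$* is a cyclic sequence $y_1,y_1',\dots,y_J,y_J'$ of such numbers, in which $y_j'=y_j+k\Delta_j$ and $y_{j+1}$ has the same phase as $y'_j$. Its *$j$-th step* is $(y_j',y_{j+1})$. A step is determined by a phase and two levels, so there are $9M$ possible steps. We construct $9M$ walks such that, for every $j$, each possible step is the $j$-th step of exactly one walk.

The interval $\{\Delta_j,\dots,\Delta_j+M-1\}$ contains exactly one number of each phase $t$. Let $a_j=a_j(t)\in\{1,2\}$ be its level, and let $b_j=3-a_j$. Thus $\{0,a_j,b_j\}=\{0,1,2\}$.

- *Type $1$.* Take the $M$ walks in which every $y_j$ has level $0$, one for each value of $y_1$. They close up because $M$ divides $\sum_j\Delta_j$. For each phase, exactly one of them has a $j$-th step of that phase, and its levels are $(a_j,0)$.
- *Type $-1$.* Similarly, take the $M$ walks in which every $y_j'$ has level $0$. For each phase, exactly one of them has a $j$-th step of that phase, and its levels are $(0,a_{j+1})$.
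- *Type $0$.* Color the indices with colors $1,2,3$, not necessarily all used, so that $j$ and $j+1$ always have different colors. For each phase $t$, take the following seven walks of constant phase $t$.
  - For each color, take the walk with level $b_j$ at the indices of that color and level $0$ elsewhere. The $j$-th steps of these three walks have levels $(b_j,0)$, $(0,b_{j+1})$ and $(0,0)$.
  - For each color, take the walk with level $b_j$ at the indices of that color and level $a_j$ elsewhere. The $j$-th steps have levels $(b_j,a_{j+1})$, $(a_j,b_{j+1})$ and $(a_j,a_{j+1})$.
  - Take the walk with level $b_j$ at every index. Its $j$-th step has levels $(b_j,b_{j+1})$.

For each $j$ and each phase, all nine pairs of levels appear exactly once, as required.

*Values.* Each walk becomes a candidate. If its $j$-th step has phase $t$ and levels $(p,p')$, then agent $j$ assigns it the value
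$$x_j=Rp+3t+2-p'.$$
Since $0\le3t+2-p'<R$, different steps give different values, and all of them lie in $\{0,\dots,9M+1\}$. Every agent sees each step exactly once. Hence all $J$ agents use the same set of $9M$ values on the walks.

Let $e_j=p'-p$. Then $x_j=3y_j'+2-e_j$. For a walk of type $k$ we also have $y_j'=y_{j-1}'+Me_{j-1}+k\Delta_j$. Therefore,
$$x_j-x_{j-1}=Re_{j-1}-e_j+3k\Delta_j .$$
Multiply by $R^{J-j}$ and sum over $j$. The terms in $e$ telescope to $R^Je_0-e_J=(R^J-1)e_J$, so $L(x)=e_J+k\theta$. Give the candidate the label $(k,e_J)$.

*Completing the profile.* For each walk, add a mirror candidate with the values $m-1-x_j$ and the opposite label. It satisfies (a), because the coefficients of $L$ sum to zero. The mirror values are new, because $m\ge18M+4$.

The unused values are the same for all agents. For each of them, add a candidate to which all $J$ agents assign that value, and label it $(0,0)$. This gives a profile that satisfies (a). Coupling each walk whose label is not $(0,0)$ with its mirror gives (b). ∎

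We are now ready to prove the main result. Four additional agents cancel the term $e$ and turn the ring into a trap.

**Theorem 7.** *Let $m\ge108$ and $M=\lfloor m/108\rfloor$. Then*
$$\beta(n,m)\ge\tfrac1{25}(M/4)^{n-2}\quad\text{for every }n\ge5,\qquad\text{and}\qquad\beta(4,m)\ge\tfrac1{25}(M/4)^3 .$$

*Proof.* Let $n\ge5$ and $J=n-4$. Take $L$, $\Theta$ and $V$ from Lemma 6, and let
$$X=x_2-x_1+L(x_5,\dots,x_n),\qquad Y=x_4-x_3 .$$
Then $\|X\|\le3$ and $\|Y\|=2$. For every $\theta\in\Theta$ and all $D,E\in\{45M,\dots,46M-1\}$, we construct a $(D+\theta,E)$-trap.

Agents $5,\dots,n$ use the profile of Lemma 6. Number its couples $i=0,1,\dots$, beginning with the $2M$ couples that have $k\neq0$.

*Agents 1 and 2.* We assign the values as follows.

- If $i<2M$, the member with label $(1,e)$ receives $(v_1,v_2)=(5i,\ 5i+D-e)$.
- If $i\ge2M$, the member with label $(0,e)$, $e<0$, receives $(v_1,v_2)=(5i,\ 5i-e)$.
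- In both cases, the other member receives the same two values in the opposite order.

These values are distinct. Indeed, the values in $5i+\{0,1,2\}$ are at most $45M-3$. The values $5i+D-e$ are at least $45M-2$, and they differ for different $i$ since $|e|\le2$. All of these values are below $56M$.

Give each remaining candidate a different unused value, with $v_1=v_2$. Now every candidate satisfies $v_2-v_1=kD-e$, and thus $X=k(D+\theta)$.

*Agents 3 and 4.* For $i<2M$, the member with $k=1$ receives $(v_3,v_4)=(m-1-i,\ m-1-i-E)$, and the other member receives these values in the opposite order. These $4M$ values are distinct and greater than $m-48M$.

Give the remaining values to the candidates with $k=0$, with $v_3=v_4$, in the order in which agent $1$ ranks them. Now every candidate satisfies $Y=-kE$. Hence the $4M$ candidates with $k\neq0$ are active.

*The other candidates are neutral.* Let $c$ have $k=0$. The number $r$ of candidates with $k=0$ that are ranked below $c$ is the same for agents $1$ and $3$. Thus $v_1(c)=r+f_1$ and $v_3(c)=r+f_3$, where $f_1$ and $f_3$ count the active candidates that the two agents rank below $c$.

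Agent $1$ ranks an active candidate last, so $f_1\ge1$. Agent $3$ ranks an active candidate first, so $f_3\le4M-1$. If $f_3=0$, then $v_3(c)<v_1(c)$. Otherwise $v_3(c)>m-48M$, and so $r>m-52M\ge56M$. Agent $1$ then ranks every active candidate below $c$, so $f_1=4M>f_3$. Again $v_3(c)<v_1(c)$.

*Counting the ratios.* The points $(V(D+\theta),E)$ form a set $P$ of $M^{J+1}$ distinct integer points in $[1,47MV]\times[1,46M]$. Since $V\le\frac43(4M)^{J-1}$, the number $H=2162M^2V$ of integer points in this box is at most $750\cdot4^J|P|$.

Let $G=1500\cdot4^J$. The number of points in the box whose coordinates have a greatest common divisor above $G$ is at most $\sum_{g>G}H/g^2\le H/G\le|P|/2$. Among the remaining points of $P$, at most $G$ have any given ratio. Hence we can select
$$K\ge\frac{|P|}{2G}=\frac{M^{J+1}}{3000\cdot4^J}$$
traps with distinct ratios. All the ratios $(D+\theta)/E$ are at least $3/4$, and $E\ge45M$. By Lemma 4,
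$$\beta(n,m)\ge\frac{45MK}{2+4}\ge\frac{M^{J+2}}{400\cdot4^J}=\frac1{25}\Big(\frac M4\Big)^{n-2}.$$

Finally, when $n=5$ we have $L=0$, so agent $5$ appears in neither form. Deleting her gives the bound for $n=4$. ∎

**Corollary 8.**

*(i) For every fixed $n\ge4$, as $m\to\infty$, $\beta(n,m)=\Omega(m^{n-2})$ and $\beta(n,m)=O(m^n)$.*

*(ii) There are absolute constants $c_1,c_2>0$ such that $(c_1m)^n\le\beta(n,m)\le(c_2m)^n$ whenever $n\ge\max\{4,\log_2m\}$.*

*Proof.* Theorem 2 gives both upper bounds, and Theorem 7 gives the lower bound in (i).

For (ii), if $m\ge108$ then $n\ge5$ and $M\ge m/216$. Theorem 7 and $m^2\le4^n$ give
$$\beta(n,m)\ge(m/864)^n/m^2\ge(m/3456)^n .$$
If $m<108$, Theorem 5 gives $\beta(n,m)\ge1/8\ge(m/3456)^n$. ∎

## 7 Conclusions and Future Work

With Borda valuations, the online guarantee of Kahana and Hazon can be raised from a $1/n$ fraction of the ideal utility to one half, and no further. The additive loss can remain independent of the number of rounds. However, for fixed $n\ge4$ its optimal order lies between $m^{n-2}$ and $m^n$, whereas a loss of $O(m\sqrt n)$ suffices offline.

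We have not determined the exact exponent. Our construction spends two pairs of agents on one parameter each, and this accounts for the gap of $m^2$. For $n=4$ the gap is only $m$. Our lower bounds do not cover $n=3$, and we did not optimize the constants: Theorem 7 improves on Theorem 5 only when $m$ is large.

The lower bounds also rely on long horizons and on an adversary that observes the decisions. It would be interesting to determine how many rounds are needed to force a loss of this order, and what randomized mechanisms can achieve when the profiles are fixed in advance.
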